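# Parametric Markov Models: Approximate PCTL Model Checking with Exponent Θ(k) for Chains and Θ(k²) for Decision Processes under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether some valuation of a parametric Markov chain satisfies a PCTL formula is NP-complete for a single parameter. We study the problem when the thresholds in the formula carry a tolerance $\delta$. The models have $k$ parameters and polynomial transition probabilities with exponents in unary. Valuations preserve the graph, and $N$ is the input size.

For Markov chains, the satisfying valuations of an arbitrarily nested PCTL formula can be computed, up to the tolerance, in time $(N/\delta)^{O(k)}$. The reason is that $n^3$ hitting probabilities of an $n$-state chain determine all its until probabilities in a stable way.

For Markov decision processes, and for PCTL with expected accumulated weights (constant and nonnegative), the existence problem with tolerance is solvable in time $N^{O(k^2)}\delta^{-O(k)}$. Whether a maximal reachability probability has supremum one can be decided exactly in time $N^{O(k^2)}$.

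Under the Exponential Time Hypothesis (ETH), all these exponents of $N$ are optimal up to constant factors. The quadratic exponent is already needed for a single reachability constraint on decision processes, and for nested expectation operators on chains.

## 1 Introduction

The transition probabilities of a Markov model often depend on quantities that are unknown or left to the designer, such as a failure probability or the bias of a coin. *Parametric Markov chains* (pMCs) [8, 17] express this by labelling transitions with polynomials in parameters $x_1,\dots,x_k$. *Parametric Markov decision processes* (pMDPs) add nondeterministic choice. In both models one asks which valuations satisfy a specification, or whether any valuation does. See [15] for a survey.

Hutschenreiter, Baier and Klein [13] studied how the cost of these questions depends on $k$; see also the journal version [2]. For pMCs and probabilistic computation tree logic (PCTL) without nesting, they obtain polynomial time for each fixed $k$. For nested formulas, the exponent in their time bound is $k$ times the number of probability, expectation and comparison operators. They also show that the existence problem is NP-complete for $k=1$. For pMDPs with fixed $k$, threshold reachability is in NP [16].

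Thresholds in specifications are seldom meant with unlimited precision, so we allow each of them a tolerance $\delta$. If all transition probabilities are bounded away from zero, known perturbation bounds and a grid then give polynomial time for fixed $k$.

However, the admissible valuations of [13] may come arbitrarily close to making a transition vanish, and this is where rare events are modelled. Near that boundary, a tiny change of the parameters can change a reachability probability from almost 0 to almost 1. We determine the cost of model checking with tolerance on the whole admissible set. Chains and decision processes turn out to behave differently there.

**Contribution.** The table lists our bounds. Exponents in the transition polynomials are written in unary, and weights are nonnegative constants. The lower bounds assume ETH. They hold with tolerance $1/8$, for models whose transition probabilities are constants, $x_i$ or $1-x_i$.

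| Model | Problem | Upper bound | Lower bound |
|---|---|---|---|
| pMC | PCTL with tolerance: existence | $(N/\delta)^{O(k)}$ | $N^{\Omega(k)}$ |
| pMC | PCTL with expected weights and tolerance: existence | $N^{O(k^2)}\delta^{-O(k)}$ | $N^{\Omega(k^2)}$ |
| pMDP | either logic, or one maximal reachability constraint, with tolerance: existence | $N^{O(k^2)}\delta^{-O(k)}$ | $N^{\Omega(k^2)}$ |
| pMDP | is the supremum of the maximal reachability probability exactly 1? | $N^{O(k^2)}$ | $N^{\Omega(k^2)}$ |

Section 3 treats chains. We show that the exponentially many until probabilities of a chain are controlled by $n^3$ *three-point probabilities*, whatever the size of the transition probabilities. This gives a partition of the admissible set into $(N/\delta)^{O(k)}$ regions that serves all PCTL formulas at once. It yields all satisfying valuations up to the tolerance, and nesting no longer affects the exponent.

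Section 4 proves the remaining upper bounds and all lower bounds. Close to the boundary, $k$ parameters can hold about $\binom k2\log N$ bits that a model of size $N$ can read despite the tolerance. Nondeterminism can read them, and so can nested expectation operators. Without any complexity assumption, this also gives pMDPs for which every approximate solution set has $N^{\binom k2-o(1)}$ connected components.

**Related work.** Region refinement for PCTL on pMDPs [12] and parameter lifting [18] classify most of the volume of a parameter region. Chi et al. [7] study approximations with statistical guarantees. Our guarantee covers every admissible valuation, including sets of tiny volume.

Relaxing nested thresholds according to their polarity is a known device, used for instance by D'Innocenzo, Abate and Katoen [10]. The multiplicative perturbation bound in Lemma 4 is classical. It comes from the formulas of Freidlin and Wentzell [11] and was applied to games by Solan [21] and Chatterjee [6]. Lemma 2 is proved by a standard last-exit decomposition, but we have not seen its statement before.

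Our quadratic lower bounds adapt three known ideas:

- Sums of terms of very different magnitude behave like maxima, as in Schewe's reduction from games to linear programming [20].
- Repeated reflection creates exponentially many linear pieces, as in the construction of Ben-Tal and Nemirovski [5].
- Choosing each weight relative to all earlier ones gives an exponent $\binom k2$, as in Yajima and Ibaraki's count of threshold functions [22].

Value-one problems for memoryless policies under partial observation, where the number of parameters is unbounded, are studied in [1].

## 2 Preliminaries

We refer to [3] for Markov chains (MCs), Markov decision processes (MDPs) and PCTL. Logarithms are to base 2.

**Parametric models.** A *pMDP* $\mathfrak M$ on parameters $x_1,\dots,x_k$, with $k\ge1$, consists of:

- a set $S$ of $n$ labelled states with an initial state $s_{\mathrm{init}}$;
- a nonempty set of actions for each state;
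- a set of edges $e=(s,\alpha,t)$, each with a polynomial $\mathbf P_e\in\mathbb Q[x_1,\dots,x_k]$;
- a finite set of polynomial constraints on the parameters;
- a weight function $\mathit{wgt}\colon S\to\mathbb Q_{\ge0}$.

A valuation $\xi\in\mathbb R^k$ is *admissible* if it satisfies the constraints, every $\mathbf P_e(\xi)$ is positive, and these numbers sum to 1 for each pair $(s,\alpha)$. We write $X$ for the set of admissible valuations and $\mathfrak M(\xi)$ for the resulting MDP. All these MDPs have the same graph.

A *pMC* is a pMDP with one action per state. These are the augmented polynomial pMCs of [13], with self-loops on the traps. A model is *simple* if every $\mathbf P_e$ is a constant, some $x_i$ or some $1-x_i$, and $X=(0,1)^k$.

**Values.** A *scheduler* $\sigma$ selects one action in each state. The *values* of an MDP are the quantities
$$\Pr\nolimits^\sigma_s(\bigcirc T),\qquad \Pr\nolimits^\sigma_s(T_1\,\mathsf U\,T_2),\qquad \mathrm E^\sigma_s(T)$$
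for all schedulers $\sigma$, states $s$ and sets $T,T_1,T_2\subseteq S$. Here $\mathrm E^\sigma_s(T)$ is the expected weight accumulated before the first visit to $T$. It is $\infty$ if $T$ is missed with positive probability.

The probabilities are nondecreasing in their set arguments, and the expectation is nonincreasing in $T$. The graph alone determines which probabilities are 0 or 1 and which expectations are infinite.

**PCTL and PCTL+E.** The formulas of PCTL+E are
$$\Phi::=\mathtt{true}\mid a\mid\Phi\wedge\Phi\mid\neg\Phi\mid\mathbb P^{\mathrm{opt}}_{\unrhd c}(\bigcirc\Phi)\mid\mathbb P^{\mathrm{opt}}_{\unrhd c}(\Phi\,\mathsf U\,\Phi)\mid\mathbb E^{\mathrm{opt}}_{\unlhd r}(\Phi).$$
Here $a$ is an atomic proposition, ${\unrhd}\in\{\ge,>\}$, ${\unlhd}\in\{\le,<\}$, and $c\in[0,1]$ and $r\ge0$ are rational. Other comparisons are expressed by negation and conjunction. PCTL is the fragment without $\mathbb E$. We do not consider the comparison and mean-payoff operators of [13].

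The superscript $\mathrm{opt}\in\{\min,\max\}$ takes the extremum over schedulers and is omitted for chains. Randomized or history-dependent schedulers give the same extrema. On MDPs with rational probabilities, PCTL+E model checking takes polynomial time [3, 9].

Formulas are represented as DAGs and models as edge lists. The input size $N\ge2$ is the length of the model and the formula together, with rational numbers in binary and exponents in unary.

**Tolerance.** Let $\delta\le1/2$ be the reciprocal of an integer. For $j\in\{-1,0,1\}$, define $\Phi^j$ recursively:

- Atomic formulas are unchanged, and $(\neg\Psi)^j=\neg(\Psi^{-j})$.
- All other operators pass $j$ on to their arguments.
- A probability threshold $c\in(0,1)$ becomes $c-j\delta$, even if this lies outside $[0,1]$. The thresholds 0 and 1 are unchanged.
- An expectation threshold $r$ becomes $r(1+\delta)^j$.

We write $\Phi^-$ for the strengthened formula $\Phi^{-1}$ and $\Phi^+$ for the weakened formula $\Phi^{1}$. The problems (All) and (MC-E) of [13] have the following versions with tolerance.

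- **(All$_\delta$)** Compute a Boolean combination of polynomial constraints defining a set $Y$ with
$$\{\xi\in X:\mathfrak M(\xi)\models\Phi^-\}\subseteq Y\subseteq\{\xi\in X:\mathfrak M(\xi)\models\Phi^+\}.$$
- **(MC-E$_\delta$)** Accept if some $\xi\in X$ satisfies $\Phi^-$. Reject if no $\xi\in X$ satisfies $\Phi^+$. Otherwise either answer is allowed.

The universal problem reduces to (MC-E$_\delta$) for $\neg\Phi$.

**Lemma 1.** *Let $\mathcal M,\mathcal M'$ be MDPs with the same graph, labels and weights. Suppose that corresponding probability values differ by at most $\delta$, and corresponding expectation values by a factor of at most $1+\delta$. Then, for $j\in\{-1,0\}$,*
$$\mathrm{Sat}_{\mathcal M}(\Phi^j)\subseteq\mathrm{Sat}_{\mathcal M'}(\Phi^{j+1}).$$
*For PCTL formulas the assumption on expectations is not needed.*

*Proof.* We use induction on $\Phi$, for both values of $j$ and both orders of the MDPs. Atoms and conjunctions are immediate. For $\neg\Psi$ we need $\mathrm{Sat}_{\mathcal M'}(\Psi^{-j-1})\subseteq\mathrm{Sat}_{\mathcal M}(\Psi^{-j})$, which is an instance of the induction hypothesis.

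For the remaining operators, the argument sets can only grow when we pass from $(\mathcal M,j)$ to $(\mathcal M',j+1)$. So under each scheduler a probability drops by at most $\delta$, and an expectation grows by a factor of at most $1+\delta$. The same holds for minima and maxima, and the change of threshold absorbs the difference. For the thresholds 0 and 1, monotonicity and the common graph suffice. ∎

**Algebraic tools.** We use four known facts. Bit lengths of polynomials refer to their coefficients after clearing denominators.

- **(A1)** On $X$, each finite value of $\mathfrak M(\xi)$ equals $f(\xi)/g(\xi)$, where $g>0$ on $X$ and $f,g$ have degree and bit length $N^{O(1)}$. This is Cramer's rule. Fraction-free Gaussian elimination computes $f$ and $g$ in time $N^{O(k)}$ [13].
- **(A2)** Given $m\ge2$ polynomials in $k$ variables, of degree at most $d\ge2$ and bit length at most $\tau$, there are $(md)^{O(k)}$ sign vectors realized on $\mathbb R^k$. They can be listed in time $(md)^{O(k)}\tau^{O(1)}$ [19].
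- **(A3)** If a system $p_1\ge0,\dots,p_m\ge0$ of such polynomials has a real solution, it has one of norm at most $2^{(\tau+\log m)d^{O(k)}}$ [4].
- **(A4)** Let $X\ne\emptyset$ and let $f/g$ be a probability value as in (A1). Then $\inf_X(1-f/g)$ is either 0 or at least $2^{-b}$, for a bound $b=N^{O(k)}$ depending only on $N$ and $k$. Indeed, by quantifier elimination [19], the infimum is a root of a nonzero integer polynomial of bit length $N^{O(k)}$.

## 3 Three-point probabilities

The arguments of an until operator in a nested formula depend on the valuation, and exponentially many pairs $(T_1,T_2)$ may occur. We want a small partition of $X$ on whose regions all until probabilities are almost constant.

Additive closeness of the transition probabilities does not ensure this, as the reachability probability $x_1/(x_1+x_2)$ shows near the origin. Multiplicative closeness does ensure it, but needs infinitely many regions already for $X=(0,1)$. We therefore use different coordinates.

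**A stable family of hitting probabilities.** For states $s,t,c$ of an MC, the *three-point probability* $\psi(s,t,c)$ is the probability, starting in $s$, that $c$ is visited and $t$ is visited no later than the first visit to $c$. Thus $\psi(s,c,c)=\Pr_s(\Diamond c)$. For $t\ne c$,
$$\psi(s,t,c)=\Pr\nolimits_s(\neg c\,\mathsf U\,t)\cdot\Pr\nolimits_t(\Diamond c).\tag{1}$$

**Lemma 2.** *Let $\mathcal M,\mathcal M'$ be MCs on the same $n$ states whose three-point probabilities differ by at most $\varepsilon$. Then, for all $s,T_1,T_2$,*
$$\bigl|\Pr\nolimits^{\mathcal M}_s(T_1\,\mathsf U\,T_2)-\Pr\nolimits^{\mathcal M'}_s(T_1\,\mathsf U\,T_2)\bigr|\le2n^2\varepsilon .$$

*Proof.* Let $C=T_2\cup(S\setminus T_1)$. For $v\in C$, let $\omega_s(v)$ be the probability in $\mathcal M$ that the first state of $C$ visited from $s$ is $v$, counting time 0. Then $\Pr_s(T_1\,\mathsf U\,T_2)=\sum_{c\in T_2}\omega_s(c)$. Primed symbols refer to $\mathcal M'$. It suffices to show $|\omega_s(c)-\omega'_s(c)|\le2n\varepsilon$ for each $c\in C$.

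Fix $c$. For $t\in C\setminus\{c\}$, let $A_t$ be the event that $c$ is visited and $t$ is the last state of $C$ before the first visit to $c$. The events $A_t$, together with the event that $c$ is the first state of $C$ to be visited, partition $\Diamond c$.

The Markov property at the first visit to $t$, together with (1), gives
$$\Pr\nolimits_s(A_t)=\Pr\nolimits_s(\neg c\,\mathsf U\,t)\cdot\Pr\nolimits_t(A_t)=\lambda_t\,\psi(s,t,c).$$
Here $\lambda_t=\Pr_t(A_t)/\Pr_t(\Diamond c)\in[0,1]$, with $\lambda_t=0$ if the denominator vanishes. The number $\lambda_t$ does not depend on $s$. With $\mu_c=1$ and $\mu_t=-\lambda_t$ we obtain
$$\omega_s(c)=\sum_{t\in C}\mu_t\,\psi(s,t,c)\qquad\text{for all }s\in S.\tag{2}$$

For $v\in C$, the number $\omega_v(c)$ is 1 if $v=c$ and 0 otherwise. Applying (2) at these states gives
$$\omega'_s(c)=\sum_{v\in C}\omega'_s(v)\,\omega_v(c)=\sum_{t\in C}\mu_t\sum_{v\in C}\omega'_s(v)\,\psi(v,t,c).\tag{3}$$
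Since $t,c\in C$, the Markov property of $\mathcal M'$ at the first visit to $C$ gives
$$\sum_{v\in C}\omega'_s(v)\,\psi'(v,t,c)=\psi'(s,t,c).$$
So the inner sum in (3) is within $\varepsilon$ of $\psi'(s,t,c)$, and hence within $2\varepsilon$ of $\psi(s,t,c)$. Comparing (2) with (3) and using $|\mu_t|\le1$ proves the claim. ∎

**Computing all satisfying valuations.** The three-point probabilities of a pMC are polynomially many rational functions of polynomial degree. Their level sets provide the partition.

**Theorem 3 (Linear exponent for PCTL on pMCs).** *For pMCs and PCTL formulas of arbitrary nesting depth, (All$_\delta$) and (MC-E$_\delta$) are solvable in deterministic time $(N/\delta)^{O(k)}$. The set $Y$ is a union of regions of a partition of $X$ into $(N/\delta)^{O(k)}$ parts. This partition depends on neither the formula nor the labelling.*

*Proof.* Let $m=2n^2/\delta$. By (1) and (A1), each three-point probability has the form $f/g$ with $g>0$ on $X$. So does each transition probability. For each of these functions, take the polynomials $mf-ig$ for $i=0,\dots,m$. Add the polynomials that define $X$.

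By (A2), we can list all realized sign vectors of this family in time $(N/\delta)^{O(k)}$. The *regions* are the realizations of those sign vectors that satisfy the constraints of $X$.

For two valuations in one region, all three-point and transition probabilities differ by at most $1/m$. Their next-step probabilities therefore differ by at most $n/m\le\delta$. By Lemma 2, their until probabilities differ by at most $2n^2/m=\delta$. So Lemma 1 applies to any two valuations in one region.

For each region we determine the truth value of $\Phi$ at one of its points. Start with the sign vector of the region and process the DAG of $\Phi$ bottom-up. At a probability operator with threshold $c$, the argument sets are already fixed, and we proceed as follows:

1. Compute the value $f_s/g_s$ of each state $s$ by (A1).
2. Add the polynomials $f_s-cg_s$ to the family.
3. Use (A2) to choose any one realized extension of the current sign vector.

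This choice fixes the satisfaction set of the operator. At most $nN$ polynomials are added in total, so the time per region is $(N/\delta)^{O(k)}$. The final sign vector is realized by some $\xi$ in the region, and the computed sets are the satisfaction sets in $\mathfrak M(\xi)$.

Include the region in $Y$ if and only if $\mathfrak M(\xi)\models\Phi$. By Lemma 1, every point of an included region satisfies $\Phi^+$, and no point of an excluded region satisfies $\Phi^-$. For (MC-E$_\delta$), accept if and only if some region is included. ∎

## 4 Complexity with nondeterminism and expected weights

Lemma 2 concerns the probabilities of a single chain. A pMDP has exponentially many schedulers, and an expectation can depend on the relative size of very small probabilities. We first treat both features with a quadratic exponent, and then show that ETH requires it.

**A finite list of test instances.** Two MDPs with the same graph, labels and weights are *$\rho$-close* if corresponding transition probabilities differ by a factor of at most $\rho$.

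**Lemma 4 (cf. [11, 21]).** *Corresponding finite values of $\rho$-close MDPs with $n$ states differ by a factor of at most $\rho^{2n}$. The same holds for the complements $1-\Pr^\sigma_s(T_1\,\mathsf U\,T_2)$.*

*Proof.* The claim is clear for next-step probabilities. Fix a scheduler, and let $U$ be a set of states that is left almost surely. By the forest formulas of [11, Chapter 6, §3], each exit probability from $U$, and each expected number of visits to a state before the exit, is a quotient of two polynomials in the transition probabilities. These polynomials have nonnegative coefficients and degree at most $n$. Each such quotient therefore changes by a factor of at most $\rho^{2n}$.

For an until probability and its complement, take as $U$ the states outside $T_2$ where this probability is positive. For $\mathrm E^\sigma_s(T)$, take the states outside $T$ that reach $T$ almost surely. For $s\in U$, the quantities in question are nonnegative combinations of the quotients above. For $s\notin U$ they are determined by the graph. ∎

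**Lemma 5.** *Let $\beta\ge N$ and $1/\eta$ be positive integers. In time $N^{O(k^2)}(\beta/\eta)^{O(k)}$ one can compute a list of MDPs with rational probabilities such that:*

*(a) every member is $(1+\eta)$-close to $\mathfrak M(\xi)$ for some $\xi\in X$;*

*(b) for every $\xi\in X$ there is $\xi^\circ\in X$ such that $\mathfrak M(\xi^\circ)$ is $(1+\eta)$-close to a member, and each value compares with each rational of bit length at most $\beta$ in the same way at $\xi$ and at $\xi^\circ$.*

*Proof.* We first move $\xi$ away from the boundary. Consider the polynomials defining $X$, including all $\mathbf P_e$. Add all polynomials $f-cg$, where $f/g$ is a finite value and $c$ has bit length at most $\beta$. This family has $2^{N^{O(1)}+O(\beta)}$ members and is used only in the analysis.

Introduce a variable $z\ge0$. For each member $p$ impose
$$zp\ge1,\qquad -zp\ge1,\qquad\text{or}\qquad p\ge0\wedge-p\ge0,$$
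according to whether $p(\xi)$ is positive, negative or zero. The point $\xi$ with a large $z$ solves this system. By (A3), there is a solution $(\xi^\circ,z^\circ)$ with $z^\circ\le2^L$, where the integer $L=\beta N^{O(k)}$ is independent of $\xi$.

All members have the same sign at $\xi^\circ$ as at $\xi$. Thus $\xi^\circ$ is admissible and preserves the comparisons in (b). Moreover, $\mathbf P_e(\xi^\circ)\ge2^{-L}$ for every edge $e$.

Now let
$$G=\{(1+j\eta)2^{-i}:0\le i\le L,\ 0\le j\le1/\eta\}.$$
Consecutive elements of $G$ differ by a factor of at most $1+\eta$. Apply (A2) to the polynomials defining $X$ and all $\mathbf P_e-\theta$ with $\theta\in G$. This takes time $(NL/\eta)^{O(k)}$, which is within the claimed bound.

Keep the sign vectors that imply admissibility and $\mathbf P_e\ge2^{-L}$ for all $e$. Each of them determines the largest $\theta_e\in G$ with $\theta_e\le\mathbf P_e$. Normalize these numbers for every state and action, and put the resulting MDP on the list.

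Both $\theta_e/\mathbf P_e$ and the normalizing sums lie in $[1/(1+\eta),1]$. So this MDP is $(1+\eta)$-close to every instance realizing the sign vector. This proves (a). The sign vector of $\xi^\circ$ is among those kept, which proves (b). ∎

**Theorem 6 (Quadratic exponent for PCTL+E on pMDPs).** *For pMDPs with nonnegative constant weights and PCTL+E formulas of arbitrary nesting depth, (MC-E$_\delta$) is solvable in deterministic time $N^{O(k^2)}\delta^{-O(k)}$.*

*Proof.* Apply Lemma 5 with $\eta=\delta/(4n)$ and with $\beta=O(N+\log(1/\delta))$ large enough for the thresholds of $\Phi^-$. Check $\Phi$ on each member of the list, and accept if some member satisfies it.

We have $(1+\eta)^{2n}\le e^{\delta/2}\le1+\delta$. By Lemma 4, any two $(1+\eta)$-close MDPs therefore satisfy the assumptions of Lemma 1.

If $\xi$ satisfies $\Phi^-$, then so does the valuation $\xi^\circ$ from (b), by induction on the formula. The member close to $\mathfrak M(\xi^\circ)$ then satisfies $\Phi$. Conversely, if a member satisfies $\Phi$, then by (a) some admissible valuation satisfies $\Phi^+$. ∎

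If all transition probabilities are at least $2^{-N}$ on $X$, one can take $L=N$ and $\xi^\circ=\xi$. The time then drops to $(N/\delta)^{O(k)}$. So the quadratic exponent is due to the boundary of $X$.

The same list solves a problem that involves no tolerance.

**Theorem 7 (Value-one problem).** *Given a pMDP with $X\ne\emptyset$ and a set $T$ of states, one can decide in time $N^{O(k^2)}$ whether $\sup_{\xi\in X}\Pr^{\max}_{s_{\mathrm{init}}}(\Diamond T)=1$.*

*Proof.* Let $q=1-\Pr^{\max}_{s_{\mathrm{init}}}(\Diamond T)$. The infimum over $X$ commutes with the minimum over schedulers. So by (A4), $\inf_X q$ is 0 or at least $2^{-b}$, where $b=N^{O(k)}$.

Apply Lemma 5 with $\eta=1/(4n)$ and with $\beta=N^{O(k)}$ large enough for the number $1-2^{-b-2}$. By Lemma 4, the values of $q$ in $(1+\eta)$-close MDPs differ by a factor less than 2.

If the infimum is 0, some $\xi$ has $q\le2^{-b-2}$. By (b), some member then has $q<2^{-b-1}$. If the infimum is positive, then by (a) every member has $q>2^{-b-1}$. Computing $q$ on all members distinguishes the two cases. ∎

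**Storing an assignment in the parameters.** We turn to lower bounds. Fix $k\ge2$ and $\delta=1/8$. Let $F$ be a CNF formula with $\nu$ variables and no empty clause. A pair $(\mathfrak M,\Phi)$ *encodes* $F$ if:

- when $F$ is satisfiable, some admissible valuation satisfies $\Phi^-$;
- when $F$ is unsatisfiable, no admissible valuation satisfies $\Phi^+$.

We use state names as atomic propositions. We also use the coordinates $y_i=-\log x_i$, which range over all positive reals.

Let $a=\sum_i a_iy_i$ be a linear form with nonnegative integer coefficients. A *toss of $a$* is a fresh entry state followed by a path of $\sum_i a_i$ states. For each $i$, exactly $a_i$ of these states continue with probability $x_i$ and otherwise move to a designated failure state. The toss succeeds with probability $2^{-a}$.

Put $\ell=\lceil\nu/\binom k2\rceil$ and $m_i=(i-1)\ell$. After adding unused variables, we may name the variables of $F$ as $v_{i,t}$, with $2\le i\le k$ and $1\le t\le m_i$. For each such $i$, define
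$$p_{i,0}=y_i-2^\ell y_{i-1},$$
and let $c_{i,1},\dots,c_{i,m_i}$ be the linear forms
$$2^{\ell-1}y_{i-1},\dots,2y_{i-1},y_{i-1},\quad\dots,\quad2^{\ell-1}y_1,\dots,2y_1,y_1 .$$
All coefficients have absolute value at most $2^\ell$.

We will set $y_1=1$ and choose $y_2,\dots,y_k$ in this order, always making $p_{i,0}$ positive. When $y_i$ is chosen, the numbers $c_{i,t}$ are already fixed and positive, and they satisfy
$$c_{i,t}\ge2c_{i,t+1}\qquad(1\le t<m_i).\tag{4}$$
Any positive value of $p_{i,0}$ can be attained by the choice of $y_i$. We use it to store the truth values of $v_{i,1},\dots,v_{i,m_i}$.

**Theorem 8 (Reduction to reachability in pMDPs).** *For fixed $k\ge2$, one can construct from $F$, in time $2^{\nu/\binom k2}\operatorname{poly}(|F|)$, a simple pMDP with $k$ parameters such that $\sup_\xi\Pr^{\max}_{s_{\mathrm{init}}}(\Diamond\mathit{goal})$ equals 1 if $F$ is satisfiable and is at most $1/10$ otherwise. Together with $\mathbb P^{\max}_{\ge1/2}(\Diamond\mathit{goal})$, it encodes $F$.*

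*Proof.* We build a piecewise linear function $g$ that is positive somewhere if and only if $F$ is satisfiable. We then simulate $g$ by a pMDP.

*The function.* Put $q_{i,0}=-p_{i,0}$. For $1\le t\le m_i$, put
$$p_{i,t}=\max(p_{i,t-1},q_{i,t-1})-c_{i,t},\qquad q_{i,t}=\min(p_{i,t-1},q_{i,t-1})+c_{i,t}.$$
By induction, $q_{i,t}=-p_{i,t}$ and $p_{i,t}=|p_{i,t-1}|-c_{i,t}$.

Obtain $g$ from $F$ by replacing $v_{i,t}$ with $p_{i,t}$, its negation with $q_{i,t}$, disjunction with $\max$, and conjunction with $\min$. Then $g(\lambda y)=\lambda g(y)$ for $\lambda>0$. If $g(y)>0$, then setting $v_{i,t}$ to true exactly when $p_{i,t}(y)>0$ satisfies $F$.

Conversely, take any assignment. We find $y$ such that $p_{i,t}(y)$ is positive for the true variables and negative for the false ones. Suppose $y_1,\dots,y_{i-1}$ have been chosen, and drop the index $i$. Let $\epsilon_t\in\{1,-1\}$ be the desired sign of $p_t$, and put $\epsilon_0=1$. Define
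$$r_m=\epsilon_mc_m/2,\qquad r_{t-1}=\epsilon_{t-1}(c_t+r_t)\quad(t=m,\dots,1).$$
By (4) and downward induction, $0<|r_t|<c_t$ for $t\ge1$, and every $r_t$ has sign $\epsilon_t$. Choose $y_i$ so that $p_0=r_0>0$. Since $|r_{t-1}|-c_t=r_t$, we get $p_t=r_t$ for all $t$. For a satisfying assignment, the resulting $y$ has $g(y)>0$.

*The circuit.* The definition of $g$ gives a circuit of size $\operatorname{poly}(|F|)$ of the following kind. There is one leaf, with value 0. Every other gate is the maximum or the minimum of two terms $h'+a$. Here $h'$ is a gate, and $a$ is an integer linear form with coefficients of absolute value at most $2^\ell$.

By inserting gates $\max(h'+0,h'+0)$, we make the circuit layered. The leaf is in layer 0, gates in layer $d$ use only layer $d-1$, and the output $g$ is in layer $D$.

*The pMDP.* Let $\Lambda=2^\ell(y_1+\dots+y_k)$. Each gate is a state, and the leaf is a trap $\mathit{bad}$. A term $h'+a$ becomes a toss of $\Lambda+a$, which leads to $h'$ on success and to $s_{\mathrm{init}}$ on failure. At a maximum gate the scheduler chooses one of the two terms. At a minimum gate a fair coin chooses.

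Let $V_h$ be the minimal probability of reaching $\mathit{bad}$ from $h$ before $s_{\mathrm{init}}$. As the circuit is acyclic, one scheduler attains all these minima. For a gate $h$ in layer $d$ we claim
$$2^{-d}\cdot2^{-(d\Lambda+h)}\le V_h\le2^{-(d\Lambda+h)}.\tag{5}$$
This holds for the leaf. By induction, a term $h'+a$ yields the probability $2^{-(d\Lambda+h'+a)}$ up to a factor in $[2^{1-d},1]$. Taking the smaller of two such probabilities gives (5) for a maximum gate. Their average lies between half of the larger one and the larger one, which gives (5) for a minimum gate.

Finally, let $\gamma=1/(1+9\cdot2^D)$. From $s_{\mathrm{init}}$, move with probability $1-\gamma$ to the output gate. With probability $\gamma$, start a toss of $D\Lambda$. This toss leads to the trap $\mathit{goal}$ on success and back to $s_{\mathrm{init}}$ on failure. The pMDP is simple and has size $2^\ell\operatorname{poly}(|F|)$.

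Let $R=\Pr^{\max}_{s_{\mathrm{init}}}(\Diamond\mathit{goal})$. Rounds starting in $s_{\mathrm{init}}$ repeat until $\mathit{goal}$ or $\mathit{bad}$ is reached. Hence
$$\frac R{1-R}=\frac{\gamma\,2^{-D\Lambda}}{(1-\gamma)V_g},$$
and (5) gives
$$\frac{2^{g-D}}9\le\frac R{1-R}\le\frac{2^{g}}9.\tag{6}$$
If $F$ is unsatisfiable, then $g\le0$ everywhere, so $R\le1/10$. Otherwise take $y$ with $g(y)>0$. At the points $\lambda y$, the probability $R$ tends to 1 as $\lambda\to\infty$. ∎

If exponents were written in binary, each toss could be replaced by a single probabilistic branching. The reduction would then be polynomial already for $k=2$. So the unary encoding in Theorems 6 and 7 is necessary unless P = NP.

**Expected weights on chains.** An expectation operator can compare a very small probability with the inverse of a very long waiting time. Its target set can also block paths according to bits that have already been read.

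**Theorem 9 (Reduction to PCTL+E on pMCs).** *For fixed $k\ge2$, one can construct from $F$, in time $2^{\nu/\binom k2}\operatorname{poly}(|F|)$, a simple pMC with $k$ parameters and weights in $\{0,1\}$, and a PCTL+E formula, which together encode $F$.*

*Proof.* The initial state moves uniformly to states $s_{i,t}$, one for each variable. All failed tosses lead to a trap $\mathit{sink}$. Each $s_{i,t}$ leads into its own gadget, which has three consecutive parts.

1. For $u=1,\dots,t-1$ in turn, a fair coin selects either a toss of $c_{i,u}$ or a state called *probe $u$*. The probe moves to $s_{i,u}$ with probability $1/2$ and continues in the gadget otherwise.
2. A toss of $c_{i,t}+2^\ell y_{i-1}$ follows.
3. The last state has weight 1. It moves to $\mathit{sink}$ with probability $x_i$ and loops otherwise.

All other weights are 0. Let $B_{i,t}=\mathit{sink}\vee\bigvee_{u<t}s_{i,u}$. Suppose that the target consists of $B_{i,t}$ and the probes of this gadget with indices in a set $J$. The target is then reached almost surely from $s_{i,t}$, and the expected weight is
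$$W_{i,t}(J)=2^{p_{i,0}-c_{i,t}}\prod_{u<t}\Bigl(\tfrac12\,2^{-c_{i,u}}+\tfrac14[u\notin J]\Bigr),\tag{7}$$
where $[u\notin J]$ is 1 if $u\notin J$ and 0 otherwise. Define recursively
$$\mathit{Zero}_{i,t}=s_{i,t}\wedge\mathbb E_{\le1}\Bigl(B_{i,t}\vee\mathbb P_{>0}\bigl(\bigcirc\textstyle\bigvee_{u<t}\mathit{One}_{i,u}\bigr)\Bigr),$$
$$\mathit{One}_{i,t}=s_{i,t}\wedge\neg\mathbb E_{\le4}\Bigl(B_{i,t}\vee\mathbb P_{>0}\bigl(\bigcirc\textstyle\bigvee_{u<t}(s_{i,u}\wedge\neg\mathit{Zero}_{i,u})\bigr)\Bigr).$$
Inside the gadget, the next-step subformulas can hold only at probes. So both expectations at $s_{i,t}$ have the form (7).

Obtain $\Phi$ from $F$ by replacing $v_{i,t}$ with $\mathbb P_{>0}(\bigcirc\mathit{One}_{i,t})$ and its negation with $\mathbb P_{>0}(\bigcirc\mathit{Zero}_{i,t})$. The chain and the DAG of $\Phi$ have size $2^\ell\operatorname{poly}(|F|)$. All occurrences of $\mathit{One}$ and $\mathit{Zero}$ are under an even number of negations. Hence $\Phi^+$ contains only their weakened versions, and $\Phi^-$ only their strengthened versions.

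*Soundness.* We show by induction on $t$ that $\mathit{One}^+_{i,t}$ and $\mathit{Zero}^+_{i,t}$ never both hold at $s_{i,t}$. Let $J_1$ and $J_0$ be the sets of probes in their respective targets. The induction hypothesis gives $J_0\subseteq J_1$. If both formulas held, then
$$\frac4{1+\delta}<W_{i,t}(J_1)\le W_{i,t}(J_0)\le1+\delta,$$
which is impossible. So if $\Phi^+$ holds, setting $v_{i,t}$ to true exactly when $s_{i,t}\models\mathit{One}^+_{i,t}$ satisfies $F$.

*Completeness.* Let $b_{i,t}\in\{0,1\}$ be a satisfying assignment. Choose $y$ so that
$$p_{i,0}=\sum_tb_{i,t}c_{i,t}+c_{i,m_i}/2 .$$
By (4), $\sum_{u>t}c_{i,u}\le c_{i,t}-c_{i,m_i}$. Therefore
$$\Delta_{i,t}=p_{i,0}-c_{i,t}-\sum_{u<t}b_{i,u}c_{i,u}$$
is positive if $b_{i,t}=1$ and negative if $b_{i,t}=0$.

For $J=\{u<t:b_{i,u}=1\}$, equation (7) gives $4^{-t}2^{\Delta_{i,t}}\le W_{i,t}(J)\le2^{\Delta_{i,t}}$. After multiplying $y$ by a large factor, this expectation exceeds 8 when $b_{i,t}=1$ and is below $1/2$ when $b_{i,t}=0$.

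By induction on $t$, both strengthened formulas have exactly the probes $J$ in their targets. So $\mathit{One}^-_{i,t}$ holds at $s_{i,t}$ exactly when $b_{i,t}=1$, and $\mathit{Zero}^-_{i,t}$ holds there exactly when $b_{i,t}=0$. Thus $\Phi^-$ holds. ∎

**Plain PCTL on chains.** A simpler construction, with one block of bits per parameter, matches Theorem 3.

**Theorem 10 (Reduction to PCTL on pMCs).** *For fixed $k\ge2$, one can construct from $F$, in time $2^{2\nu/(k-1)}\operatorname{poly}(|F|)$, a simple pMC with $k$ parameters and a PCTL formula of nesting depth two, which together encode $F$.*

*Proof.* Split the variables into blocks $i=2,\dots,k$ of at most $w=\lceil\nu/(k-1)\rceil$ variables. The initial state moves uniformly to states $r_{i,a}$ with $0\le a\le2^w$.

At $r_{i,a}$, a fair coin selects either a toss of $y_i$, leading to a trap $\mathit{left}$, or a toss of $ay_1$, leading to a trap $\mathit{right}$. Failed tosses return to $r_{i,a}$. So $\mathit{right}$ is reached with probability $x_1^a/(x_1^a+x_i)$, and $\mathit{left}$ otherwise. For $a<2^w$, let
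$$D_{i,a}=\mathbb P_{>0}\bigl(\bigcirc(r_{i,a}\wedge\mathbb P_{\ge3/4}(\Diamond\mathit{right}))\bigr)\wedge\mathbb P_{>0}\bigl(\bigcirc(r_{i,a+1}\wedge\mathbb P_{\ge3/4}(\Diamond\mathit{left}))\bigr).$$

At the initial state, $D^+_{i,a}$ implies $x_1^{a+1}<x_i<x_1^a$. So for each $i$ it holds for at most one $a$. On the other hand, $D^-_{i,a}$ holds if $x_i=x_1^{a+1/2}$ and $x_1$ is small enough.

Read the binary digits of $a$ as an assignment to block $i$. Replace each literal of block $i$ in $F$ by the disjunction of those $D_{i,a}$ for which $a$ satisfies it. By the two observations above, the result encodes $F$. Its size is $2^{2w}\operatorname{poly}(|F|)$. ∎

**Optimality of the exponents.** ETH states that, for some $s>0$, 3-SAT has no algorithm running in time $O(2^{s\nu})$. Its strong form, SETH, states that for each $s<1$ there is a clause width for which SAT has no such algorithm [14].

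**Theorem 11 (Conditional lower bounds).** *Under ETH there is $\alpha>0$ such that the following hold for every $k\ge2$, for simple models with $k$ parameters and $\delta=1/8$.*

*(a) (MC-E$_\delta$) for PCTL on pMCs is not solvable in time $O(N^{\alpha k})$.*

*(b) None of the following is solvable in time $O(N^{\alpha k^2})$: (MC-E$_\delta$) for $\mathbb P^{\max}_{\ge1/2}(\Diamond\mathit{goal})$ on pMDPs, the value-one problem for pMDPs, and (MC-E$_\delta$) for PCTL+E on pMCs.*

*Under SETH, the problems in (b) are not solvable in time $O(N^{\binom k2-\varepsilon})$ for any $k\ge3$ and $\varepsilon>0$.*

*Proof.* Each problem requires at least linear time, so consider an algorithm running in time $O(N^a)$ with $a\ge1$. For fixed clause width, $|F|$ is polynomial in $\nu$.

In case (a), Theorem 10 decides satisfiability in time $2^{2a\nu/(k-1)}\operatorname{poly}(\nu)$. In case (b), Theorems 8 and 9 decide it in time $2^{a\nu/\binom k2}\operatorname{poly}(\nu)$. Since $(k-1)/2\ge k/4$ and $\binom k2\ge k^2/4$, we can take $\alpha=s/5$, where $s$ is the constant of ETH. An exponent $a<\binom k2$ in case (b) contradicts SETH. ∎

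The size of the output gives a lower bound without any hypothesis.

**Theorem 12 (Unconditional lower bound for (All$_\delta$) on pMDPs).** *For each $k\ge2$ there are simple pMDPs with $k$ parameters and arbitrarily large size $N$ with the following property. For $\mathbb P^{\max}_{\ge1/2}(\Diamond\mathit{goal})$ and $\delta=1/8$, every solution $Y$ of (All$_\delta$) has at least $N^{\binom k2-o(1)}$ connected components.*

*Proof.* Apply the construction of Theorem 8 to $\bigwedge_{i,t}(v_{i,t}\vee\neg v_{i,t})$, with $\nu=\ell\binom k2$. Then $N\le2^\ell\operatorname{poly}(\ell)$ and $g=\min_{i,t}|p_{i,t}|$.

Wherever some $p_{i,t}$ vanishes, (6) gives $R\le1/10$, so that point is not in $Y$. The signs of the continuous functions $p_{i,t}$ are therefore constant on each connected component of $Y$.

The proof of Theorem 8 realizes each of the $2^\nu$ sign patterns. After scaling, it does so at a point with $R\ge5/8$, and such a point belongs to $Y$. So $Y$ has at least $2^{\ell\binom k2}$ components. ∎

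## 5 Conclusion

With a tolerance on the thresholds, nested PCTL on parametric Markov chains can be checked with an exponent linear in the number of parameters. One partition of the admissible set, obtained from the rational functions of the three-point probabilities, serves every formula. With nondeterminism or nested expected weights, the existence problem remains polynomial for each fixed $k$, but its exponent is quadratic. Under ETH, both exponents are optimal up to constant factors.

Three questions remain open. We have not determined the leading constant of the quadratic exponent. For pMDPs and PCTL+E, our algorithm solves the existence problem but not (All$_\delta$), so we give no upper bound matching Theorem 12. Finally, Lemma 4 uses nonnegative weights, and our upper bound does not cover weights of both signs.
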